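# A Cube-Root Law for Gaussian Bandit Experiments with Unknown Future Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the model of Qin and Russo [2022], $k$ arms with independent Gaussian priors of common covariance are measured under an arbitrary sequence of contexts, and one arm is then deployed. We compare online algorithms with the Bayes-optimal adaptive experiment that knows the sequence in advance, allowing them $C$ times its traffic and $C$ times its expected regret. Suppose one observation has bounded signal-to-noise ratio and the two largest prior means are within $O(\sqrt{\log k})$ prior standard deviations. Then the smallest $C$ that works on all instances is $\exp((\log k)^{1/3+o(1)})$. A new rule, isotonic sampling, attains this for every horizon, delay and dimension. For deconfounded Thompson sampling and for uniform randomization, $C$ must be polynomial in $k$.

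## 1 Introduction

In a nonstationary experiment, chances to measure an arm expire. An arm that looks poor on Monday may become a contender on Friday, when its Monday performance can no longer be sampled. How much traffic it deserved on Monday depends on contexts that had not yet arrived.

Qin and Russo [2022] modeled this problem and proposed deconfounded Thompson sampling (DTS). They proved guarantees at two extremes. On arbitrary context sequences, DTS obeys a regret bound like that of a uniformly randomized trial. On i.i.d. contexts, it is asymptotically efficient. They suggested that it also does well between these extremes, but left that case open.

We study the whole range by comparing an algorithm, on each context sequence, with the best adaptive experiment for that sequence. This benchmark captures robustness and efficiency together, since it adapts exactly as much as the instance warrants. Measuring every arm in every period matches it, at $k$ times its traffic. The question is how much of this factor $k$ is necessary.

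### 1.1 Contributions

First, we introduce *isotonic sampling*, which weights an arm by the evidence of accelerating upward drift in its posterior mean. Under the assumptions in the abstract, it matches the benchmark on every context sequence, up to a factor
$$\exp\big(O((\log k)^{1/3}(\log\log k)^{2/3})\big)$$
in both traffic and expected regret (Theorem 1). The result is a finite-sample bound, and the factor does not depend on the horizon, delay or dimension.

Second, we show that the exponent $1/3$ is optimal (Theorem 2). Even with standard normal priors and unit contexts, the product of the traffic and regret factors of any online algorithm is at least $\exp(c(\log k)^{1/3})$. In particular, polylogarithmic factors are impossible.

Third, we show that for DTS this product is at least $k^{1-\varepsilon}$ in the worst case, for any fixed $\varepsilon>0$ and large $k$ (Proposition 1). The same holds for a randomized trial.

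## 2 Related literature

**Nonstationary experiments.** The closest work is Qin and Russo [2022]. Its later version allows correlated arms and also bounds within-experiment regret. On nonstationary sequences, both versions give absolute regret bounds and make no comparison with the optimal adaptive design. Abbasi-Yadkori et al. [2018] quantify what adversarial robustness costs on stationary instances. We borrow their use of weights inversely proportional to rank. Che and Namkoong [2023] and Che et al. [2024] develop planning methods that improve on static designs.

**Comparisons with Bayes-optimal policies.** Guha and Munagala [2013] approximate the optimal Bayesian reward. Sellke and Valiant [2026] show that Thompson sampling makes at most twice the optimal expected number of mistakes. In these models an arm's observations wait until it is played, whereas ours expire. Komiyama et al. [2021] find the asymptotic Bayesian simple regret of stationary Bernoulli bandits up to a constant. As in their work and Lai [1987], near ties drive our regret calculations. Granting an online algorithm extra resources is standard in competitive analysis [Kalyanasundaram and Pruhs, 2000].

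**Order-restricted inference.** Our score is a classical order-restricted likelihood ratio statistic [Barlow et al., 1972]. Weighting by a maximized likelihood goes back to Shtarkov [1987]. A cube root also arises from the entropy of monotone sequences in online isotonic regression [Kotłowski et al., 2016]. Our model has no monotonicity assumption. Monotone drifts emerge from the analysis.

## 3 Problem formulation

There are $k\ge2$ arms. Their parameters $\theta^{(i)}\in\mathbb R^d$ are independent Gaussian vectors with arbitrary means and a common covariance $\Sigma\succ0$. The value of deploying arm $i$ is $Z_i=\langle\theta^{(i)},X_{\rm pop}\rangle$, for a known $X_{\rm pop}\ne0$. We rescale $X_{\rm pop}$ so that $\operatorname{Var}Z_i=1$. We label the arms so that $\mu_i=\mathbb EZ_i$ satisfies $\mu_1\ge\dots\ge\mu_k$.

**Sequential learning.** The contexts $x_1,\dots,x_T\in\mathbb R^d$ are an arbitrary fixed sequence. In period $t$, a rule with *traffic* $C\ge1$ chooses allocations $q_{t,i}\ge0$ with $\sum_iq_{t,i}\le C$. Each arm with $q_{t,i}>0$ yields a measurement of $\langle\theta^{(i)},x_t\rangle$ with independent $N(0,1/q_{t,i})$ noise. The measurement can be used from period $t+L$ on, where $L\ge1$.

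An integer allocation corresponds to averaging that many rewards. The model of Qin and Russo [2022] has $C=1$ and integer allocations, after rewards and contexts are divided by the noise standard deviation. The signal-to-noise ratio of one observation is
$$\rho=\max_t x_t^\top\Sigma x_t.$$
A rule is *online* if its decision in period $t$ does not depend on later contexts.

**Performance measures.** Once all observations have arrived, the arm $\hat I$ with the largest posterior mean is deployed. The regret is $\Delta_T=\max_iZ_i-Z_{\hat I}$. Our benchmark is
$$\mathrm{OPT}=\mathrm{OPT}(x_{1:T})=\inf\mathbb E[\Delta_T].$$
The infimum is over all adaptive rules with traffic $1$ and delay $L$. These rules may know $x_{1:T}$ and use fractional allocations.

A rule is *$(C,C')$-competitive* on a class of sequences if it has traffic $C$ and satisfies $\mathbb E[\Delta_T]\le C'\,\mathrm{OPT}$ on each of them. Our upper bound uses
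$$\Lambda=3+\log k+(\mu_1-\mu_2)^2,\qquad \kappa=\Lambda^{1/3}(\log\Lambda)^{2/3}.$$

## 4 The failure of probability matching

Let $\alpha_i$ be the posterior probability that arm $i$ is best. DTS draws from $\alpha$ until it has two distinct arms, and a possibly biased coin chooses between them. With integer traffic $C$, it repeats this for each of $C$ units per period.

**Proposition 1.** *Fix $\varepsilon>0$. There is an $X_{\rm pop}\in\mathbb R^4$ such that the following holds for all large $k$, with priors $N(0,I)$ and $L=1$. If DTS, with any coin biases, or uniform randomization is $(C,C')$-competitive on all sequences of unit vectors, then $CC'\ge k^{1-\varepsilon}$.*

The proof is in Appendix D. Roughly, arm $i$ matters with probability $\alpha_i$, and DTS leaves it with variance proportional to $1/\alpha_i$ in a context that never returns. These factors cancel, so each of the $k$ arms contributes to the regret however unlikely it is to be best.

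## 5 Isotonic sampling

Let $m_{t,i}$ and $1-\tau_{t,i}$ be the posterior mean and variance of $Z_i$ given the observations from periods $1,\dots,t$. We call $\tau_{t,i}$ the arm's *clock*, and set it to zero for $t\le0$. On this clock the posterior mean is a Brownian motion: $m_{t,i}=\mu_i+B_i(\tau_{t,i})$ (see Appendix B.1). Put
$$n=\lceil\Lambda^2\rceil,\qquad n_0=n-4,\qquad y_{i,r}=\sqrt n\,\big(B_i(r/n)-B_i((r-1)/n)\big).$$
When an observation carries the clock past grid points $r/n$, the algorithm fills in $B_i$ there by simulating a Brownian bridge.

Let $\mathcal K_\ell=\{h\in\mathbb R^\ell:0\le h_1\le\dots\le h_\ell\}$. The *score* of $y\in\mathbb R^\ell$ is
$$A(y)=\max_{h\in\mathcal K_\ell}\Big\{\langle h,y\rangle-\tfrac12\|h\|^2\Big\},\tag{1}$$
with $A=0$ when $\ell=0$. It is the largest log-likelihood ratio of a nonnegative, nondecreasing drift against zero drift.

> **Algorithm 1: Isotonic sampling.** In period $t$:
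> 1. For each arm $i$, let $\ell=\min\{n_0,\lfloor n\tau_{t-L,i}\rfloor\}$ and $\omega_{t,i}=\min\{1,\ e^{A(y_{i,1:\ell})}/i\}$.
> 2. Assign $C$ units independently, each to arm $i$ with probability $p_{t,i}=\omega_{t,i}/\sum_j\omega_{t,j}$.

**Features and computation.** The rule uses neither the horizon nor the current context. The maximizer in (1) is the positive part of the isotonic regression of $y$, which takes $O(n)$ time to compute. Each arm's weight changes at most $n$ times during the experiment.

## 6 Result 1: near-optimality on every context sequence

### 6.1 Performance guarantee

**Theorem 1.** *There is an absolute constant $c_1$ such that, for every instance of the model in Section 3 and every integer $C\ge(1+\rho)e^{c_1\kappa}$, isotonic sampling with traffic $C$ satisfies*
$$\mathbb E[\Delta_T]\le e^{c_1\kappa}\,\mathrm{OPT}(x_{1:T}).$$

If $\mu_1-\mu_2=O(\sqrt{\log k})$, then $\kappa=(\log k)^{1/3+o(1)}$. A much larger lead leaves little to learn, since deploying arm 1 without any experiment has expected regret at most $ke^{-(\mu_1-\mu_2)^2/4}$.

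The bound has no additive term, so it holds however small the optimal regret is. It is informative when OPT is below the no-experiment regret by more than the factor $e^{c_1\kappa}$. We have not optimized $c_1$.

### 6.2 Proof outline

The full proof is in Appendices A and B. Regret is controlled by an arm's final posterior variance when it nearly ties the best of the other arms. Fix a path that leads arm $i$ to such a tie. Let $h$ be its fit in (1), and put $A_\ell=\frac12\sum_{r\le\ell}h_r^2$.

At clock level $\ell$, isotonic sampling gives the arm a share of roughly $\min\{1,e^{A_\ell}/i\}$ or more. This is affordable because the weights sum to $e^{O(\kappa)}$ with high probability.

No competitor can do much better on paths that follow the drift $h$. Among the first $i$ arms, about $ie^{-A_\ell}$ follow it up to level $\ell$. They share one unit of traffic, and the competitor cannot tell which will go on to the tie. Convexity of the posterior variance turns this average constraint into a bound on the competitor's clock, and so on what it can know in later periods.

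A change of measure then charges our regret on the original path to the competitor's regret on paths near $h$.

## 7 Result 2: the cube root is necessary

**Theorem 2.** *There is an absolute constant $c_2>0$ with the following property. For all large $k$ there are $d$ and $X_{\rm pop}$ such that, with priors $N(0,I)$ and $L=1$, every online rule that is $(C,C')$-competitive on all sequences of unit vectors satisfies*
$$CC'\ge\exp\big(c_2(\log k)^{1/3}\big).$$
*This holds even if the rule knows $T$ and uses fractional allocations.*

These instances have $\rho=1$ and equal prior means. Taking $C=C'$ in the two theorems gives the law stated in the abstract.

**Proof outline.** The hard sequences share a first phase. It gradually reveals part of each arm's value, and along the way offers one-time measurements of auxiliary coordinates. A second phase determines how useful each of those measurements was. Its design can make different monotone drift profiles the ones that matter.

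Consider profiles with $K$ steps. Moving one step changes the law of an arm's path by a Kullback–Leibler divergence of order $(\log k)/K^3$. When $K$ is a small multiple of $(\log k)^{1/3}$, exponentially many profiles in $K$ are therefore distinguishable. An online rule must divide its traffic among them. Appendix C gives the proof.

## 8 Conclusions and extensions

Under the assumptions above, one context-independent rule comes within subpolynomial factors of the optimal experiment on every context sequence. Superpolylogarithmic factors are unavoidable. The two bounds differ by $(\log\log k)^{2/3}$ in the exponent, and closing that gap is open.

Our upper bound uses independence across arms, so it does not cover shared latent shocks. We also have not studied regret incurred during the experiment.

## A Preliminaries

We use three published facts.

- **(F1)** [Barlow et al., 1972, Chapter 3] Project a standard normal vector in $\mathbb R^\ell$ onto the cone of nondecreasing vectors. The squared norm of the projection is a mixture of $\chi^2_j$ laws, with weights $\pi_j$ given by $\sum_j\pi_jz^j=z(z+1)\cdots(z+\ell-1)/\ell!$.
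- **(F2)** [Khatri, 1967; Šidák, 1967] Under a centered Gaussian law, a symmetric convex set and a symmetric slab are nonnegatively correlated.
- **(F3)** [Pinelis, 1994, Theorem 3.4, weakened to Bernstein form] Consider a martingale in a Hilbert space, started at zero. Suppose its increments have norm at most $\epsilon$ and their conditional second moments sum to at most $\epsilon$. Then its norm exceeds $r$ with probability at most $2\exp(-r^2/(2\epsilon(1+r)))$.

Let $\varphi_u$ be the $N(0,u)$ density. For a standard Brownian motion $B$,
$$\mathbb E(x+B(u_2))_+-\mathbb E(x+B(u_1))_+=\tfrac12\int_{u_1}^{u_2}\varphi_u(x)\,du.\tag{2}$$
Write $W_i=\max_{j\ne i}Z_j$. Let $m_i$ and $s_i^2$ be the final posterior mean and variance of $Z_i$.

**Lemma 1 (Regret and near ties).** *For any rule,*
$$\tfrac12\sum_i\mathbb E\big[(Z_i-W_i)_+-(m_i-W_i)_+\big]\le\mathbb E\Delta_T\le\sum_i\mathcal R_i,$$
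*where $\mathcal R_i=\lim_{\epsilon\downarrow0}(2\epsilon)^{-1}\mathbb E[s_i^2;\,|Z_i-W_i|\le\epsilon]$. The first inequality also holds if $\hat I$ and the $m_i$ use additional information.*

*Proof.* Consider $\sum_i[(Z_i-W_i)_+-(Z_i-W_i)\mathbb 1\{\hat I=i\}]$. It is zero if $\hat I$ is best. Otherwise it is $\Delta_T$ plus the gap between the two best arms, which is at most $2\Delta_T$. Also
$$\mathbb E[(Z_i-W_i)\mathbb 1\{\hat I=i\}]=\mathbb E[(m_i-W_i)\mathbb 1\{\hat I=i\}]\le\mathbb E(m_i-W_i)_+.$$
This proves the first inequality.

For the second, $\mathbb EZ_{\hat I}=\mathbb E\max_im_i$. Given the data and $W_i$, the law of $Z_i$ is $N(m_i,s_i^2)$. Hence
$$\mathbb E\Delta_T\le\sum_i\mathbb E[(Z_i-m_i)\mathbb 1\{Z_i>W_i\}]=\sum_i\mathbb E[s_i^2\varphi_{s_i^2}(W_i-m_i)].$$
The $i$th term equals $\mathcal R_i$ by bounded convergence. ∎

## B Proof of Theorem 1

Write $a\lesssim b$ if $a\le e^{c\kappa}b$ for an absolute constant $c$. This notation absorbs fixed powers of $\Lambda$ and $n$.

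### B.1 Posterior variances and Brownian clocks

For a single arm's allocation sequence $q$, put
$$g_t(q)=X_{\rm pop}^\top\Big(\Sigma^{-1}+\sum_{s\le t}q_sx_sx_s^\top\Big)^{-1}X_{\rm pop},$$
so that $\tau_{t,i}=1-g_t(q_{\cdot,i})$. The function $g_t(q)$ is convex in $q$ and nonincreasing in $t$ and $q$. It satisfies $g_t(\lambda q)\le g_t(q)/\lambda$ for $0<\lambda\le1$. It is also the error of the best linear estimator:
$$g_t(q)=\min_a\Big\{\Big\|X_{\rm pop}-\sum_{s\le t}a_sx_s\Big\|_\Sigma^2+\sum_{s\le t}a_s^2/q_s\Big\},\qquad 0/0=0.\tag{3}$$

Fix $t$ and a sequence $\bar q$. Let $v=(\Sigma^{-1}+\sum_{s\le t}\bar q_sx_sx_s^\top)^{-1}X_{\rm pop}$ and $\nu_s=\langle v,x_s\rangle$. The minimizer in (3) at $\bar q$ is $a_s=\bar q_s\nu_s$. Moreover $g_t(\bar q)=v^\top\Sigma^{-1}v+\sum_{s\le t}\bar q_s\nu_s^2$, and $\partial g_t/\partial q_s=-\nu_s^2$ at $\bar q$. Cauchy–Schwarz and convexity give
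$$\sum_{s\le t}\bar q_s\nu_s^2\le g_t(\bar q),\qquad\nu_s^2\le\rho g_t(\bar q),\qquad g_t(q)\ge g_t(\bar q)-\sum_{s\le t}q_s\nu_s^2.\tag{4}$$

We build the experiment from independent standard Brownian motions $B_1,\dots,B_k$ on $[0,1]$. Generate the observations chronologically from their predictive laws. The standardized innovation of observation $(t,i)$ moves the posterior mean by $\pm\sqrt{\tau_{t,i}-\tau_{t-1,i}}$ times itself, and this coefficient is known beforehand. If the coefficient is nonzero, define the innovation so that the move is $B_i(\tau_{t,i})-B_i(\tau_{t-1,i})$. Otherwise use an auxiliary normal variable.

By the strong Markov property, this produces the correct joint law of the data and $Z_i=\mu_i+B_i(1)$. The bridge values in Algorithm 1 can be taken from $B_i$.

Let $\mathcal B$ be generated by all the Brownian motions and auxiliary normals. Let $\mathcal F^i_u$ be generated by $B_i|_{[0,u]}$, the other Brownian motions, the auxiliary normals and the rule's random seeds. The construction through period $t$ reads $B_i$ only on $[0,\tau_{t,i}]$. So each $\tau_{t,i}$ is an $\mathcal F^i$-stopping time, and
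$$q_{t,i}\mathbb 1\{\tau_{t-L,i}\le u\}\text{ is }\mathcal F^i_u\text{-measurable}.\tag{5}$$

The process $Y_i(u)=\mu_i+B_i(u)-W_i$ is an $\mathcal F^i$-martingale. The $i$th summand on the left of Lemma 1 is $\mathbb E[Y_i(1)_+-Y_i(\tau_{T,i})_+]\ge0$. By optional stopping, replacing $\tau_{T,i}$ with a later stopping time can only decrease it.

**Lemma 2 (Full-information bound).** *With $V=g_T(1,\dots,1)$,*
$$V\Big(e^{-2\Lambda}+\sum_i\mathbb E\varphi_1(W_i-\mu_i)\Big)\lesssim\mathrm{OPT}.$$

*Proof.* With traffic one, $\tau_{T,i}\le1-V\le1-V/\Lambda$. Lemma 1 and (2) give
$$\mathrm{OPT}\ge\frac14\sum_i\int_{1-V/\Lambda}^1\mathbb E\varphi_u(W_i-\mu_i)\,du\gtrsim V\sum_i\mathbb E[\varphi_1(W_i-\mu_i);\,(W_i-\mu_i)^2\le6\Lambda].$$
Removing the restriction adds at most $ke^{-3\Lambda}\le e^{-2\Lambda}$ to the last sum.

With probability at least $1/3$ we have $\mu_1-1\le W_2\le\mu_1+\sqrt{2\log 2k}$, and then $(W_2-\mu_2)^2\le4\Lambda$. So the restricted sum is itself $\gtrsim e^{-2\Lambda}$. ∎

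### B.2 Properties of the score

**Lemma 3.** *Let $h$ attain the maximum in (1) for $y\in\mathbb R^{n_0}$. Then*
$$A(y)=\tfrac12\|h\|^2,\qquad\sum_rh_r\ge\sum_ry_r,\qquad A(y_{1:\ell})\ge\tfrac12\|h_{1:\ell}\|^2\ \text{ for all }\ell.$$

*Proof.* Since $h$ is the projection of $y$ onto $\mathcal K_{n_0}$, we have $\langle y-h,h\rangle=0$ and $\langle y-h,z\rangle\le0$ for $z\in\mathcal K_{n_0}$. The equality gives the first claim, and $z=(1,\dots,1)$ gives the second.

Taking $z_r=h_r\mathbb 1\{r>\ell\}$ shows that $\sum_{r\le\ell}(y_r-h_r)h_r\ge0$. Using $h_{1:\ell}$ in (1) then gives the third. ∎

**Lemma 4.** *For $\ell\le n_0$ and $j\le k$, the score $A=A(y_{j,1:\ell})$ satisfies*
$$\mathbb P(A>5\Lambda)\lesssim e^{-5\Lambda},\qquad\mathbb E[e^A;A\le5\Lambda]\lesssim1.$$
*Let $\Omega=\sum_j\max_{\ell\le n_0}\min\{1,e^{A(y_{j,1:\ell})}/j\}$. There is a number $1\le\Omega_0\lesssim1$ with $\mathbb P(\Omega>\Omega_0)\le e^{-5\Lambda}$.*

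*Proof.* Put $\eta=(\log\Lambda/\Lambda)^{2/3}$ and $z=\eta^{-1/2}$. Then $\eta\Lambda=\kappa$ and $z\log n=O(\kappa)$. Dropping nonnegativity in (1) only increases the score, so (F1) gives
$$\mathbb Ee^{(1-\eta)A}\le\prod_{r=1}^\ell\frac{z+r-1}{r}\le(\ell+1)^z\lesssim1.$$
The first two claims follow.

Also $\mathbb E\min\{1,e^A/j\}\le\mathbb E(e^A/j)^{1-\eta}\lesssim1/j$, so $\mathbb E\Omega\lesssim1$. The summands of $\Omega$ are independent and lie in $[0,1]$, so $\mathbb Ee^\Omega\le e^{2\mathbb E\Omega}$. Take $\Omega_0=2\mathbb E\Omega+5\Lambda$. ∎

### B.3 A reference allocation and a lower bound for every competitor

Let $C_0=e^{c_0\kappa}$, where the absolute constant $c_0$ is chosen below. Fix an arm $i$ and $h\in\mathcal K_{n_0}$, and put $A_\ell=\frac12\|h_{1:\ell}\|^2$. Define a deterministic *reference allocation* recursively by
$$\bar\tau_t=1-g_t(\bar q),\qquad\ell_t=\min\{n_0,(\lfloor n\bar\tau_{t-L}\rfloor-1)_+\},\qquad\bar q_t=C_0\min\{1,e^{A_{\ell_t}}/i\}.$$
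Let $G_i(h)=g_T(\bar q)$. Since $\bar q_t\ge1/i$, we have $G_i(h)\le iV$.

When $k>30\Lambda$, define $w_0$ by $\sum_j\mathbb P(Z_j>w_0)=6\Lambda$. At most $12\Lambda$ arms have $\mu_j\ge w_0$.

**Lemma 5.** *For a suitable $c_0$, the following holds. Let $i>30\Lambda$, let $h\in\mathcal K_{n_0}$ have $\|h\|^2\le10\Lambda$, and suppose*
$$w_0\le w\le\mu_i+n^{-1/2}\sum_rh_r+7\Lambda^{-1/2}.\tag{6}$$
*Then, with $J=[w,w+n^{-1/2}]$,*
$$i\,\mathbb P(W_i\in J)\,e^{-\|h\|^2/2}\,G_i(h)\lesssim\mathrm{OPT}.$$

*Proof.* Fix a rule with traffic one. No implicit constant below depends on $c_0$. Let $\mathcal S=\{j:i/2<j\le i\}$, so that $\mu_i\le\mu_j<w_0$ for $j\in\mathcal S$.

*Step 1: the traffic constraint.* Let $\pi_J=\mathbb P(\max_lZ_l\in J)$, and let $F_l$ be the distribution function of $Z_l$. The density of the maximum is $(\prod_lF_l)\sum_lF_l'/F_l$. The density of $W_j$ is the same expression with $l=j$ omitted.

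The ratio $F_l'/F_l$ is nonincreasing in $l$. For $j\in\mathcal S$ we have $j\ge2$, and $F_j\ge1/2$ on $J$. Therefore
$$\pi_J/2\le\mathbb P(W_j\in J)\le2\pi_J.\tag{7}$$
If $W_j\in J$ and the maximum is not in $J$, then $Z_j>w$. Hence $\sum_{j\in\mathcal S}\mathbb E[q_{t,j};W_j\in J]\le\pi_J(1+12\Lambda)$, and
$$\sum_{j\in\mathcal S}\mathbb E[q_{t,j}\mid W_j\in J]\lesssim1.\tag{8}$$

Next, $i\,\mathbb P(Z_i>w)\le6\Lambda$, and (6) gives $w-\mu_i\le\|h\|+7\Lambda^{-1/2}$. The Gaussian tail lower bound yields
$$e^{A_{n_0}}/i\gtrsim1.\tag{9}$$

*Step 2: paths that follow $h$.* Add $7\sqrt{n/\Lambda}/n_0$ to each coordinate of $h$ to obtain $h'$. Then $\|h'-h\|=O(\Lambda^{-1/2})$. By (6), for each $j\in\mathcal S$ there is $\lambda_j\in[0,1]$ such that $f=f^j=(0,0,0,\lambda_jh')\in\mathbb R^{n-1}$ satisfies
$$n^{-1/2}\sum_rf_r=w-\mu_j,\qquad\tfrac12\|f_{1:\ell+3}\|^2\le A_\ell+O(1)\quad(0\le\ell\le n_0).$$
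Let $\mathcal T_j$ be the event that $z=y_{j,1:n-1}-f$ lies in the symmetric convex set
$$U=\Big\{z:\Big|\sum_rz_r\Big|\le1,\ \ \max_\ell\Big|\sum_{r\le\ell}f_rz_r\Big|\le\Lambda^{1/3}\Big\}.$$

Brownian motion stays in $[-H,H]$ until time $u$ with probability at least $e^{-\pi^2u/(8H^2)}$. This follows by stopping the martingale $e^{\pi^2u/(8H^2)}\cos(\pi B(u)/2H)$. Take $u=\|f\|^2=O(\Lambda)$ and $H=\Lambda^{1/3}$, and apply (F2). The standard Gaussian measure of $U$ is then $\gtrsim1$.

Translating a symmetric set by $f$ multiplies its Gaussian measure by at least $e^{-\|f\|^2/2}$. Thus
$$\mathbb P(\mathcal T_j)\gtrsim e^{-\|f\|^2/2}\gtrsim e^{-\|h\|^2/2}.\tag{10}$$

On $\mathcal T_j$ we have $\sum_{r>\ell}f_ry_{j,r}\ge\sum_{r>\ell}f_r^2-2\Lambda^{1/3}$. The exponential Markov inequality gives
$$\mathbb P(\mathcal T_j\mid\mathcal F^j_{\ell/n})\lesssim\exp\Big(-\tfrac12\sum_{r>\ell}f_r^2\Big).$$
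Let $\mathbb P_j$ be the law conditioned on the independent events $\mathcal T_j$ and $\{W_j\in J\}$. The last two displays show that, for nonnegative $\mathcal F^j_{(\ell+3)/n}$-measurable $\zeta$,
$$\mathbb E_j\zeta\lesssim e^{A_\ell}\,\mathbb E[\zeta\mid W_j\in J].\tag{11}$$

*Step 3: bounding the competitor's clock.* Define
$$\tilde q_{t,j}=\begin{cases}q_{t,j}\mathbb 1\{\tau_{t-L,j}\le(\ell_t+3)/n\}&\text{if }\ell_t<n_0,\\1&\text{if }\ell_t=n_0.\end{cases}$$
In the first case use (5), (8), (11) and $\tilde q\le1$. In the second use (9). Both give
$$|\mathcal S|^{-1}\sum_{j\in\mathcal S}\mathbb E_j\tilde q_{t,j}\lesssim\bar q_t/C_0.$$

For $\ell<n_0$, let $t_\ell$ be the last $t\in\{0,\dots,T\}$ with $\bar\tau_t<(\ell+2)/n$. Let $\mathcal E_j$ be the event that
$$g_t(\tilde q_{\cdot,j})\ge(1-1/n)\,g_t(\bar q)\quad\text{for }t\in\{t_0,\dots,t_{n_0-1},T\}.$$
By (4), failure at time $t$ requires $\sum_{s\le t}\tilde q_{s,j}\nu_s^2>g_t(\bar q)/n$. Markov's inequality and (4) give $|\mathcal S|^{-1}\sum_j\mathbb P_j(\mathcal E_j^c)\lesssim n^2/C_0$. Choose $c_0$ so that this average is at most $1/2$.

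We claim that on $\mathcal E_j$, $q_{t,j}\le\tilde q_{t,j}$ for all $t$. Suppose this holds before period $t$. If $\ell_t=n_0$ there is nothing to prove. If $\ell=\ell_t<n_0$, then $t-L\le t_\ell$, and
$$\tau_{t-L,j}\le1-g_{t-L}(\tilde q_{\cdot,j})\le1-g_{t_\ell}(\tilde q_{\cdot,j})\le\bar\tau_{t_\ell}+1/n<(\ell+3)/n.$$
So $\tilde q_{t,j}=q_{t,j}$, which proves the claim. Consequently $s_j^2\ge G_i(h)/2$ on $\mathcal E_j$.

*Step 4: from variance to regret.* Put $u_1=1-1/n$ and $u_2=1-G_i(h)/(2n)$. The event $E_j=\mathcal E_j\cap\mathcal T_j\cap\{W_j\in J\}$ belongs to $\mathcal F^j_{u_1}$. On it, $|Y_j(u_1)|\le2/\sqrt n$ and $\tau_{T,j}\le u_2$.

Replace $\tau_{T,j}$ by the later stopping time that equals $u_2$ on $E_j$ and $1$ elsewhere. By (2),
$$\mathbb E[Y_j(1)_+-Y_j(\tau_{T,j})_+]\ge\tfrac12\mathbb E\Big[\mathbb 1_{E_j}\int_{u_2}^1\varphi_{u-u_1}(Y_j(u_1))\,du\Big]\gtrsim G_i(h)\,\mathbb P(E_j).$$
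By (7), (10) and Step 3, $\sum_{j\in\mathcal S}\mathbb P(E_j)\gtrsim i\,e^{-\|h\|^2/2}\,\mathbb P(W_i\in J)$. Lemma 1 completes the proof. ∎

### B.4 Isotonic sampling keeps up with the reference

From now on, $q$ is the allocation made by Algorithm 1. Put $\epsilon=n^{-6}$ and $R=(1+\rho)/\epsilon$. For $c_1$ large enough, the hypothesis of Theorem 1 implies $C\ge RC_0\Omega_0$.

**Lemma 6 (Controlling randomization).** *Condition on $\mathcal B$, and fix $i$, $t$, $r>0$ and a nonnegative sequence $\bar q$. The probability that*
$$Cp_{s,i}\ge R\bar q_s\text{ for all }s\le t\qquad\text{and}\qquad g_t(q_{\cdot,i})>\big((1+r)^2+r+\epsilon\big)g_t(\bar q)$$
*is at most $4\exp(-r^2/(2\epsilon(1+r)))$.*

*Proof.* Write $g=g_t(\bar q)$. Let $b_s=\bar q_s/(Cp_{s,i})$ if this is at most $1/R$, and let $b_s=0$ otherwise. Put
$$M=\sum_{s\le t}b_s\nu_s(q_{s,i}-Cp_{s,i})x_s,\qquad M'=\sum_{s\le t}b_s^2\nu_s^2(q_{s,i}-Cp_{s,i}).$$
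When the assignments are revealed one unit at a time, both sums are martingales conditionally on $\mathcal B$.

By (4), $\sum_sb_s^2\nu_s^2Cp_{s,i}\le g/R$. For $M/\sqrt g$, in the norm $\|\cdot\|_\Sigma$, the increments and the sum of conditional second moments are at most $\rho/R$. For $M'/g$ they are at most $\rho/R^2$. So (F3) applies to both.

If $Cp_{s,i}\ge R\bar q_s$ for all $s\le t$, use $a_s=b_s\nu_sq_{s,i}$ in (3). This gives
$$g_t(q_{\cdot,i})\le(\sqrt g+\|M\|_\Sigma)^2+M'+g/R,$$
and the claim follows. ∎

Let $h^i$ be the maximizer in (1) for $y_{i,1:n_0}$, and let $\mathcal G_i=\{\Omega\le\Omega_0,\ \|h^i\|^2\le10\Lambda\}$.

**Lemma 7.** $\ \mathbb E[s_i^2\mid\mathcal B]\lesssim\Gamma_i:=G_i(h^i)\mathbb 1_{\mathcal G_i}+k^2V(\mathbb 1_{\mathcal G_i^c}+e^{-5\Lambda})$.

*Proof.* We always have $p_{t,i}\ge k^{-2}$. Integrating the tail in Lemma 6 with $\bar q\equiv k^{-2}$ gives
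$$\mathbb E[s_i^4\mid\mathcal B]^{1/2}=O(k^2V).\tag{12}$$
This settles the claim on $\mathcal G_i^c$.

On $\mathcal G_i$, let $\bar q$ be the reference allocation for $(i,h^i)$, which is fixed given $\mathcal B$. For $1\le\ell\le n_0$, let $t'_\ell$ be the first time, if any, at which $\bar\tau_t\ge(\ell+1)/n$. Apply Lemma 6 with $r=1/(5n)$ at these times and at $T$. Except with conditional probability $4ne^{-n^4/100}\le e^{-10\Lambda}$, at each such time $t$,
$$Cp_{s,i}\ge R\bar q_s\text{ for all }s\le t\quad\Longrightarrow\quad g_t(q_{\cdot,i})\le(1+1/n)g_t(\bar q).\tag{13}$$

Given (13), we show $Cp_{t,i}\ge R\bar q_t$ by induction on $t$. If $\ell=\ell_t\ge1$, then $t'_\ell\le t-L<t$, so (13) gives $\tau_{t-L,i}\ge\ell/n$. The same bound is trivial if $\ell=0$. Lemma 3 now gives $\omega_{t,i}\ge\bar q_t/C_0$. The weights sum to at most $\Omega_0$, so $Cp_{t,i}\ge R\bar q_t$.

Applying (13) at $T$ yields $s_i^2\le2G_i(h^i)$. By (12) and Cauchy–Schwarz, the exceptional event contributes $O(k^2Ve^{-5\Lambda})$. ∎

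### B.5 Completing the proof

The variable $\Gamma_i$ is $\mathcal F^i_{n_0/n}$-measurable, and the remaining increment of $B_i$ has variance $4/n$. Hence
$$\mathcal R_i\lesssim\mathbb E\big[\Gamma_i\,\varphi_{4/n}(Y_i(n_0/n))\big].$$

Call a contribution *negligible* if it is $\lesssim k^2Ve^{-5\Lambda}$. Summed over arms, such contributions are $\lesssim Ve^{-2\Lambda}\lesssim\mathrm{OPT}$ by Lemma 2. Since $\varphi_{4/n}\le\sqrt n$, Lemma 4 shows that the second term of $\Gamma_i$ is negligible. It remains to treat $G_i(h^i)\mathbb 1_{\mathcal G_i}$, which is at most $iV$.

For $i\le30\Lambda$, its contribution is at most $30\Lambda V\,\mathbb E\varphi_1(W_i-\mu_i)$. By Lemma 2 these contributions sum to $\lesssim\mathrm{OPT}$.

For $i>30\Lambda$, two more events contribute negligibly. One is $W_i<w_0$, which has probability at most $e^{-(6\Lambda-1)}$. The other is $|Y_i(n_0/n)|>7\Lambda^{-1/2}$, on which the density is at most $\sqrt n\,e^{-5\Lambda}$.

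Partition $[w_0,\infty)$ into intervals of length $n^{-1/2}$. Outside the two events above, Lemma 3 shows that the interval containing $W_i$ satisfies (6) with $h=h^i$. Since $\mu_i<w_0$ and $\|h^i\|^2\le10\Lambda$, only the first $O(\sqrt{n\Lambda})$ intervals can occur.

The variables $W_i$ and $h^i$ are independent. Lemmas 3, 4 and 5 therefore bound the contribution of each interval by
$$\lesssim\frac{\mathrm{OPT}}i\,\mathbb E\big[e^{\|h^i\|^2/2};\ \|h^i\|^2\le10\Lambda\big]\lesssim\frac{\mathrm{OPT}}i.$$
Sum over intervals and arms, and use $\sum_i1/i\le\Lambda$. Lemma 1 gives $\mathbb E\Delta_T\lesssim\mathrm{OPT}$. ∎

## C Proof of Theorem 2

### C.1 A family of context sequences

Fix an integer $M\ge1$ and $v\in(0,1)$. Arm $i$ has independent standard normal coordinates $e_{1,i},\dots,e_{M,i}$, $\xi_i$ and $\xi_{0,i},\dots,\xi_{M,i}$. Choose $X_{\rm pop}$ so that
$$Z_i=S_i+\sqrt v\,\xi_i,\qquad S_i=a\sum_{s=1}^Me_{s,i},\qquad a=\sqrt{(1-v)/M}.$$
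For an integer $N$ and a nonzero $b\in[0,\infty)^{M+1}$, define a sequence of unit contexts in two phases.

1. For $s=0,\dots,M$ in turn, $N^2$ periods measure $e_s$ (skipped for $s=0$), and then $N$ periods measure $\xi_s$. Call the latter periods *checkpoint $s$*.
2. For each $s$, $N^2$ periods measure $(\xi_s-\sqrt{b_s}\,\xi)/\sqrt{1+b_s}$.

Let $NQ_{s,i}$ be the total allocation to arm $i$ in checkpoint $s$, and let $F_i=\sum_sb_sQ_{s,i}$. The variable $Q_{s,i}$ is independent of the coordinates $e_r$ with $r>s$. For an online rule, the joint law of $Q$ and the parameters does not depend on $b$.

**Lemma 8.** *Let $N\to\infty$ with everything else fixed.*

*(a) For $\delta>0$, uniformly over rules,*
$$N\,\mathbb E\Delta_T\ge\frac v4\sum_i\mathbb E\frac{\varphi_v(W_i-S_i)}{\delta+F_i}-o(1).$$

*(b) Suppose each $Q_{s,\cdot}$ is a probability vector given by a fixed function of $(e_{r,j})_{r\le s,\,j\le k}$, and each $1/F_i$ is integrable. Then*
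$$\limsup_NN\,\mathrm{OPT}\le v\sum_i\mathbb E\frac{\varphi_v(W_i-S_i)}{F_i}.$$

*Proof.* (a) After the first phase, reveal every $e_{s,i}$ and $\xi_{s,i}-\sqrt{b_s}\xi_i$. This can only reduce regret, and it makes the second phase redundant. For large $N$, the posterior variance of $Z_i$ is then
$$s_i^2=\frac v{1+\sum_sb_s(1+NQ_{s,i})}\ge\frac v{N(\delta+F_i)}=:\sigma_i^2.$$
Given the first-phase data, all the $e$'s and $W_i$, we have $Z_i\sim N(S_i,v)$ and $m_i\sim N(S_i,v-s_i^2)$. Lemma 1 and (2) give
$$\mathbb E\Delta_T\ge\frac14\sum_i\mathbb E\int_{v-\sigma_i^2}^v\varphi_u(W_i-S_i)\,du.$$
Now use $\sigma_i^2\le v/(N\delta)$ and the uniform convergence $\varphi_u\to\varphi_v$.

(b) Spread each block of $N^2$ periods as evenly as possible over the arms. Let $\tilde e$ be the resulting sample means of the $e$'s, rescaled to have variance one. Evaluate $Q$ at $\tilde e$, and give arm $i$ exactly $\lfloor NQ_{s,i}\rfloor$ units in checkpoint $s$.

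Each $s$ with $b_sQ_{s,i}>0$ yields an estimate of $\xi_i$ with error variance at most $1/(Nb_sQ_{s,i})+O(N^{-2})$. These errors are independent, so $s_i^2\le v/(NF_i)+O(N^{-2})$. With $v_N=\operatorname{Var}(Z_i\mid\tilde e)\ge v$,
$$N\mathcal R_i\le\mathbb E\big[(v/F_i+O(1/N))\,\varphi_{v_N}(W_i-\mathbb E[Z_i\mid\tilde e])\big].$$
The law of $\tilde e$ does not depend on $N$, and $e-\tilde e\to0$ in probability. Dominated convergence and Lemma 1 finish the proof. ∎

### C.2 The competitor

Let $w$ be the upper $1/k$ quantile of $N(0,1)$, so that $w^2\sim2\log k$. If $W'$ is the maximum of $k-2$ independent standard normals, then
$$\mathbb Ee^{\gamma(w-W')}=O(1)\quad\text{uniformly for }0\le\gamma\le2w.\tag{14}$$
Indeed, the normal hazard rate is at least $w/2$ on $[w/2,w]$. So $\mathbb P(W'\le w-x)\le\exp(-e^{wx/2}/2)$ for $0\le x\le w/2$, and the event $W'\ge w/2$ contributes $O(1)$. Its complement contributes at most $e^{\gamma w+\gamma^2/2}\,\mathbb P(Z_1\le w/2)^{k-3}=o(1)$.

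Take slopes $0<h_1\le\dots\le h_M$, and put
$$f=ah,\qquad\bar S=a\sum_sf_s,\qquad\gamma=(w-\bar S)/v.$$
Assume $\gamma/2\le h_1$ and $h_M\le\gamma\le2w$. Then
$$\lambda_0=2-\frac\gamma{h_1},\qquad\lambda_s=\frac\gamma{h_s}-\frac\gamma{h_{s+1}}\ \ (0<s<M),\qquad\lambda_M=\frac\gamma{h_M}-1$$
are nonnegative and sum to one. Define the likelihood ratios
$$D_{s,i}=\exp\sum_{r\le s}(f_re_{r,i}-f_r^2/2).$$

Expand the Gaussian density around $w-\bar S$ and use $f_r(1+\sum_{s\ge r}\lambda_s)=\gamma a$. This gives the exact identity
$$\varphi_v(W_i-S_i)=\Psi\,D_{M,i}\prod_sD_{s,i}^{\lambda_s}\,\exp\Big(\gamma(w-W_i)-\frac{(W_i-w-S_i+\bar S)^2}{2v}\Big),\tag{15}$$
where $\Psi>0$ is deterministic.

Apply Lemma 8(b) with $Q_{s,i}=D_{s,i}/\sum_jD_{s,j}$. Write $b^\lambda=\prod_{s:\lambda_s>0}b_s^{\lambda_s}$, and assume it is positive. A sum of nonnegative terms dominates their weighted geometric mean. This and the AM–GM inequality give
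$$\frac1{F_i}\le\frac1{b^\lambda}\Big(\prod_sD_{s,i}^{-\lambda_s}\Big)\sum_s\lambda_s\sum_jD_{s,j}.$$
By (14) and independence, $\mathbb E[D_{M,i}D_{s,j}e^{\gamma(w-W_i)}]$ is $O(1)$ for $j\ne i$ and $O(e^{\|f\|^2})$ for $j=i$. Hence
$$\limsup_N\,b^\lambda N\,\mathrm{OPT}=O(k^2\Psi)\qquad\text{if }\|f\|^2\le\log k.\tag{16}$$

### C.3 Many distinguishable profiles

Let $m$ be a large absolute integer constant, and let $k$ be large in terms of $m$. Constants in $O(\cdot)$ will not depend on $m$. Set
$$v=\tfrac12,\qquad K=\lfloor w^{2/3}m^{-2/5}\rfloor,\qquad M=K(m+1).$$
For $u\in\{1,\dots,m\}^K$, put $s_r=(r-1)(m+1)+u_r$ and
$$h_s=\frac{2w}3\Big(1+\frac{\#\{r:s_r<s\}}{10K}\Big).$$

Then $h_M=1.1h_1$ and $1.9h_1\le\gamma\le2h_1$, so the assumptions of Section C.2 hold. Also $\lambda_M>0.7$ and $\|f\|^2\le0.27w^2\le\log k$. The weights $\lambda$ are supported on $\mathcal A=\{0,s_1,\dots,s_K,M\}$.

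Two different values of $u$ give vectors $f$ that differ in some coordinate by $\beta=aw/(15K)$. This is at least a constant times $m^{0.1}$.

Let $\mathbb P^{u,i}$ have density $D_{M,i}$ with respect to $\mathbb P$. Under it, $e_{\cdot,i}\sim N(f,I)$, independently of $W_i$. Let $\mathcal E_i^u$ be the event that all of the following hold.

1. $|e_{s,i}-f_s|<\beta/2$ for every $s$.
2. Each increment of $\log D_{s,i}$ between consecutive points of $\mathcal A$ is within $w/\sqrt K$ of its $\mathbb P^{u,i}$-mean.
3. $|S_i-\bar S|\le1$ and $w-1\le W_i\le w$.

For large $m$, condition 1 has probability at least $2^{-K}$. Each of the $K+1$ increments in condition 2 has variance at most $2(m+1)a^2w^2=w^2/K$. Each part of condition 3 has probability bounded away from zero. By (F2),
$$\mathbb P^{u,i}(\mathcal E_i^u)\ge e^{-O(K)}.\tag{17}$$
By condition 1, the events $\mathcal E_i^u$ are disjoint as $u$ varies with $i$ fixed.

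### C.4 Completing the proof

Fix a $(C,C')$-competitive online rule and a value of $N$. For every $u$ and $s$,
$$\sum_i\mathbb E^{u,i}[Q_{s,i}/D_{s,i}]=\sum_i\mathbb EQ_{s,i}\le C.$$
At the last checkpoint, disjointness gives more:
$$\sum_u\sum_i\mathbb E^{u,i}[Q_{M,i}/D_{M,i};\mathcal E_i^u]=\sum_i\sum_u\mathbb E[Q_{M,i};\mathcal E_i^u]\le C.$$
Put $R_M=m^K$, $R_s=1$ for $s<M$, and $P_i=\sum_{s\in\mathcal A}R_sQ_{s,i}/D_{s,i}$. The last two displays show that some $u$ satisfies
$$\sum_i\mathbb E^{u,i}[P_i;\mathcal E_i^u]\le(K+2)C.\tag{18}$$
Pass to a subsequence of $N$ along which this $u$ is constant.

To each outcome in $\mathcal E_i^u$, associate the vector $b$ given by
$$b_s=R_s\exp\big(-K\lfloor K^{-1}\log D_{s,i}\rfloor\big)\ \text{ for }s\in\mathcal A,\qquad b_s=0\ \text{ otherwise}.$$
By condition 2, each floor has $O(w/K^{3/2})=O(m^{0.6})$ possible values given the previous one. So these vectors lie in a set $\mathcal V$, independent of $i$ and $N$, with
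$$|\mathcal V|\le m^{0.6(K+1)}e^{O(K)}.$$
The vector associated with an outcome satisfies $R_s\le b_sD_{s,i}\le e^KR_s$ on $\mathcal A$. Consequently,
$$b^\lambda\prod_sD_{s,i}^{\lambda_s}\ge m^{0.7K},\qquad F_i\le e^KP_i.$$

Apply Lemma 8(a) with $\delta=1/k$, multiply by $b^\lambda$, and sum over $\mathcal V$. Because the rule is online, all these expectations use the same law. For each outcome, keep only its associated $b$. Condition 3 bounds the exponential in (15) below by a constant. So, for an absolute $c>0$,
$$\begin{aligned}\sum_{b\in\mathcal V}b^\lambda N\,\mathbb E\Delta_T&\ge c\,\Psi m^{0.7K}\sum_i\mathbb E^{u,i}\Big[\frac1{1/k+e^KP_i};\ \mathcal E_i^u\Big]-o(1)\\&\ge\frac{k^2\Psi\,m^{0.7K}e^{-O(K)}}C-o(1).\end{aligned}$$
The second line uses Cauchy–Schwarz, (17) and (18).

By competitiveness and (16), the left side has limit superior at most $C'|\mathcal V|\,O(k^2\Psi)$. Therefore
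$$CC'\ge m^{0.1K-0.6}e^{-O(K)}.$$
For a sufficiently large constant $m$ and all large $k$, this is at least $e^K$. Since $K=\Theta((\log k)^{1/3})$, the theorem follows. ∎

## D Proof of Proposition 1

We may assume $\varepsilon<1$. Use the sequences of Section C.1 with $M=1$, $b=(0,1)$ and $v=\varepsilon/3$. We will use the identity
$$\sum_i\mathbb E\varphi_v(W_i-S_i)=\sum_i\mathbb E\varphi_1(W_i)=\sum_i\mathbb E[Z_i;Z_i>W_i]=\mathbb E\max_iZ_i\sim w.\tag{19}$$

**The benchmark.** In Section C.2 take $h_1=w/(1+v)$. Then $\gamma=2h_1$ and $\lambda_1=1$. Evaluating (15) at $e_{1,i}=f_1$ and $W_i=w$ gives $\Psi=(2\pi v)^{-1/2}e^{-w^2/(1+v)}$.

The competitor has $1/F_i=1+\sum_{j\ne i}D_{1,j}/D_{1,i}$. By Lemma 8(b), (14), (15) and (19),
$$\limsup_NN\,\mathrm{OPT}=O(w+k^2\Psi)\le k^{2v+o(1)}.$$
It therefore suffices to show that each rule has $\liminf_NN\,\mathbb E\Delta_T\ge cvk/C$ for an absolute $c>0$.

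**Uniform randomization.** Here $Q_{1,i}$ has mean $C/k$ and is independent of the parameters. Apply Lemma 8(a) with $\delta=1/k$, Jensen's inequality and (19).

**DTS.** Let $H$ be the history at the start of checkpoint 1. Given $H$, the $Z_j$ are independent normals with means $m_j$ and variances $s_j^2\in[v,1]$. This posterior, and hence $\alpha$, does not change during the checkpoint. Given $H$, the allocation $Q_{1,i}$ is independent of $(S,Z)$, and
$$\mathbb E[Q_{1,i}\mid H]\le\frac{2C\alpha_i}{1-\max_j\alpha_j}.$$

For large $k$, the event $\{\max_j\alpha_j\le1/2,\ \max_j|m_j|\le4w\}$ has probability at least $1/2$. To see this, first note that $\mathbb E\max_j|m_j|\le\mathbb E\max_j|Z_j|\sim w$. Next, an arm chosen using $H$ has value at most $\sqrt{1-v}\,w+O_{\mathbb P}(1)$, while the best arm has value $w+O_{\mathbb P}(1)$. So $\mathbb E\max_j\alpha_j\to0$ as $k\to\infty$, uniformly in $N$.

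On this event every $\alpha_i$ is at least $k^{-O(1/v)}$, as one sees by requiring $Z_i>6w\ge W_i$. The standard normal density is at least half its tail probability on $[0,\infty)$, so
$$\mathbb E[\varphi_v(W_i-S_i)\mid H]=\mathbb E[\varphi_{s_i^2}(W_i-m_i)\mid H]\ge\tfrac12\big(\alpha_i-\mathbb P(W_i<m_i\mid H)\big).$$
For the $\lfloor k/2\rfloor$ arms with the smallest $m_i$, the last probability is at most $2^{-k/2}\le\alpha_i/2$.

Apply Lemma 8(a) with $\delta=2^{-k/2}$, and use Jensen's inequality given $H$. On the event above, each of these arms contributes at least
$$\frac{\alpha_i/4}{\delta+4C\alpha_i}\ge\frac1{20C}$$
to the sum. This gives the required bound. ∎
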